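\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\boldsymbol{\alpha}}
\newcommand{\act}{\phi}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\mathrm{Rank}}
\newcommand{\crr}{\mathrm{cr}}

\title{When can width bounded autoencoders have bounded basins of attraction?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beise and Dias Da Cruz \cite{BD} proved that all components of a basin of attraction are unbounded if an autoencoder has width at most its input dimension $n$, a continuous increasing activation function, and a weight matrix of rank less than $n$. We determine exactly when the rank condition can be removed, in every dimension and without smoothness assumptions. For $n\geq 2$ this is possible if and only if the activation function is affine wherever it is not saturated, as ReLU and HardTanh are. For $n=1$ the criterion is a cross-ratio inequality. We also show that a bounded component is always the entire basin, and that the rank condition forces infinite volume when the activation function is uniformly continuous. For a class of activation functions that includes leaky ReLU, ELU, softplus and tanh, and for $n\geq2$, we characterize the families of compact sets that can be retrieved to prescribed stable attractive points.
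\end{abstract}

\section{Introduction}

A network serves as an \textit{associative memory} if stored patterns can be recovered from corrupted inputs by iteration. The classical examples are Hopfield networks \cite{Hop}. Radhakrishnan, Belkin and Uhler \cite{RBU} observed that trained autoencoders behave in the same way: training examples $x^*$ become attractive fixed points. The \textit{basin of attraction} $B(x^*)$ then consists of the inputs from which $x^*$ is recovered, and \cite{RBU} raises the question of how these basins compare with nearest neighbor regions.

For autoencoders whose width does not exceed the input dimension $n$, this question was taken up by Beise and Dias Da Cruz. Their main result \cite[Theorem 1]{BD} says that every component of $B(x^*)$ is unbounded, provided that the activation function is continuous and increasing and that
\begin{equation}\label{rank}
\text{some weight matrix has rank less than } n.
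\end{equation}
They give one specially designed activation function for which the conclusion fails without (\ref{rank}). When all layers have width $n$, however, (\ref{rank}) fails for almost all weights. The result thus leaves open what happens in this case for the activation functions used in practice.

Related restrictions are known for a single pass through a narrow network. Level sets and decision regions are unbounded \cite{Joh,HS,BDS,GL}, and manifolds with non-zero linking number cannot be separated \cite{RL}. In the positive direction, \cite{YZZ} moves compact sets by diffeomorphisms in order to separate them with narrow networks. The unboundedness results do not decide the question for basins. They hold for ReLU and leaky ReLU alike, whereas we shall see that these two functions have opposite behavior under iteration.

Our contributions are as follows.
\begin{itemize}
\item Theorem \ref{thm:unbounded} treats arbitrary weights. A basin either has only unbounded components, or it is bounded and connected. The second case is excluded by (\ref{rank}), but also by a \emph{clipped} activation function such as ReLU. Under either hypothesis, all components have infinite volume if the activation function is uniformly continuous.
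\item Theorem \ref{thm:class} is our main result. It lists all continuous increasing activation functions for which \cite[Theorem 1]{BD} holds without (\ref{rank}). For $n\geq2$ these are precisely the clipped ones.
\item Theorem \ref{thm:split} gives topological conditions that compact subsets of basins must satisfy. Theorem \ref{thm:realize} shows that these conditions are also sufficient for a large class of activation functions.
\item Example \ref{ex:stab} shows that the stability assumption in Theorem \ref{thm:split} is needed. It also shows that such an assumption has to be added to \cite[Theorem 2]{BD}.
\end{itemize}

\subsection{Notation}

We write $\Vert\cdot\Vert$ for the Euclidean norm and $U_\varepsilon(x)$, $U_\varepsilon(M)$ for the open $\varepsilon$-neighborhoods of a point and of a set. Interior, closure and boundary are denoted by $M^\circ$, $\overline M$ and $\partial M$. The coordinates of $x$ are $x_{(j)}$, the standard basis vectors are $e_j$, and $\one=(1,\dots,1)^T$. Scalar functions act on vectors coordinate-wise. ``Increasing'' is meant in the weak sense, and diffeomorphisms are $C^\infty$ diffeomorphisms of $\R^n$ onto itself.

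\emph{Throughout, the activation function $\act:\R\to\R$ is continuous and increasing.} Given affine maps $\A_j(x)=W_jx+b_j$ with $W_j\in\R^{n_j\times n_{j-1}}$, $j=1,\dots,L$, put
\[
F_0=\id,\qquad F_j=\act\circ\A_j\circ F_{j-1}\quad(1\le j<L),\qquad F=\A_L\circ F_{L-1}.
\]
We call $F$ a \textbf{narrow autoencoder} if $n_0=n_L=n$ and $n_j\leq n$ for all $j$. After padding with zeros, which changes neither $F$ nor the ranks, all $W_j$ are $n\times n$ matrices. The coordinates of $\A_j(F_{j-1}(x))$, $j<L$, are the \textbf{pre-activations} of $F$ at $x$. A composition of narrow autoencoders is again one, since adjacent affine maps can be merged. This applies in particular to the iterates $F^k$.

\begin{definition}
The \textbf{basin of attraction} of $x^*$ is $B(x^*)=\{x:F^k(x)\to x^*\}$, and $x^*$ is \textbf{attractive} if it is an interior point of this set. An attractive point is \textbf{stable} if each of its neighborhoods contains all forward orbits that start in a suitable smaller neighborhood.
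\end{definition}

The notion of an attractive point is that of \cite{BD}. Such a point is fixed, and its basin $B$ is open with $F^{-1}(B)=B$. If the point is stable, the convergence is uniform on compact subsets of $B$.

\begin{definition}
Let $I_\act$ be the open interval $\{t:\inf\act<\act(t)<\sup\act\}$. We call $\act$ \textbf{clipped} if it is affine on $I_\act$. We call $\act$ \textbf{bent} if there is an open interval on which it is strictly increasing, not affine, and either convex or concave.
\end{definition}

ReLU and HardTanh are clipped. Leaky ReLU, ELU, SELU, softplus, the logistic function and tanh are bent.

A \textbf{cell} is the image of a closed ball under a diffeomorphism. Finitely many compact sets are \textbf{split} if they lie in the interiors of pairwise disjoint cells, one for each set. We use two classical facts.
\begin{itemize}
\item \emph{Disc theorem} (\cite{Pal}, \cite[Chapter 8, Section 3]{Hir}). Let $\Omega\subset\R^n$, $n\ge2$, be open and connected. Let $D_1,\dots,D_m$ and $D_1',\dots,D_m'$ be two families of pairwise disjoint cells in $\Omega$. Then some diffeomorphism that is the identity outside a compact subset of $\Omega$ maps each $D_i$ onto $D_i'$.
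\item \emph{Brown--Stallings theorem} (see \cite{Mil}). If every compact subset of an open set $B\subset\R^n$ lies in an open subset of $B$ diffeomorphic to $\R^n$, then $B$ is diffeomorphic to $\R^n$.
\end{itemize}

\section{Topology of basins of attraction}

We first settle the question of boundedness and then turn to the mutual position of several basins. The constructions use approximation results that are proved in Section \ref{sec:approx}. From the present section, those proofs need only Lemma \ref{lem:confine} and Lemma \ref{lem:shift}.

\subsection{Bounded and unbounded basins}

\begin{theorem}\label{thm:unbounded}
Let $x^*$ be an attractive point of a narrow autoencoder $F$.
\begin{enumerate}
\item[(a)] Either all components of $B(x^*)$ are unbounded, or $B(x^*)$ is bounded and connected. In the second case, $B(x^*)$ is diffeomorphic to $\R^n$ if $x^*$ is stable.
\item[(b)] Suppose that $\act$ is clipped or that (\ref{rank}) holds. Then all components of $B(x^*)$ are unbounded. If $\act$ is also uniformly continuous, each component contains $U_\delta(\Omega)$ for some $\delta>0$ and some unbounded connected set $\Omega$, and hence has infinite volume.
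\end{enumerate}
\end{theorem}

For $a<b<c<d$ define the cross-ratio
\[
\crr(a,b,c,d)=\frac{(c-a)(d-b)}{(b-a)(d-c)} .
\]

\begin{theorem}\label{thm:class}
Fix $n$ and $\act$, and consider the statement
\begin{quote}
$(\mathrm U)$ for every attractive point of every narrow autoencoder on $\R^n$ with activation function $\act$, all components of the basin are unbounded.
\end{quote}
\begin{enumerate}
\item[(a)] For $n\geq2$, $(\mathrm U)$ holds if and only if $\act$ is clipped.
\item[(b)] For $n=1$, $(\mathrm U)$ holds if and only if $\act$ is strictly increasing on $I_\act$ and
\begin{equation}\label{cross}
\crr(\act(a),\act(b),\act(c),\act(d))\geq\crr(a,b,c,d)\quad\text{for all }a<b<c<d\text{ in }I_\act .
\end{equation}
\end{enumerate}
Whenever $(\mathrm U)$ fails, some narrow autoencoder has a stable attractive point with a bounded basin.
\end{theorem}

Several ingredients of the proofs have precedents. Lemma \ref{lem:diffeo} goes back to Johnson \cite{Joh}, and the smooth version appears in \cite{CW}. The observation that a narrow ReLU network is affine on one region and has unbounded level sets elsewhere underlies the arguments in \cite{HS,BDS}. The Brown--Stallings theorem was applied to basins of flows by Wilson \cite{Wil}. The sufficiency of (\ref{cross}) is the mechanism behind Singer's theorem on maps with negative Schwarzian derivative \cite{Sin,MS}.

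Three lemmas prepare the proof of Theorem \ref{thm:unbounded}.

\begin{lemma}\label{lem:diffeo}
Every narrow autoencoder is a locally uniform limit of diffeomorphisms.
\end{lemma}
\begin{proof}
Replace $W_j$ by $W_j+\varepsilon I_n$, which is invertible for small $\varepsilon>0$. Replace $\act$ by $\act*\rho_\varepsilon+\varepsilon\,\id$, where $\rho_\varepsilon\geq0$ is a standard mollifier. This function is smooth with derivative at least $\varepsilon$. All layers are now diffeomorphisms, and they converge locally uniformly to the original layers as $\varepsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:confine}
Let $G$ be a narrow autoencoder and $\Omega$ a bounded open set. Let $V$ be a closed connected set that meets $G(\Omega)$ but not $G(\partial\Omega)$. Then $V$ is bounded and $G^{-1}(V)\subset\Omega$.
\end{lemma}
\begin{proof}
Let $2\varepsilon>0$ be the distance between $V$ and the compact set $G(\partial\Omega)$. Take $x\in\Omega\cap G^{-1}(V)$ and any $y\in G^{-1}(V)$. Choose a diffeomorphism $h$ with $\Vert h-G\Vert<\varepsilon$ on $\overline\Omega\cup\{y\}$. The connected set $h^{-1}(U_\varepsilon(V))$ contains $x$ and $y$ and misses $\partial\Omega$, so it lies in $\Omega$. Hence $y\in\Omega$ and $V\subset h(\Omega)$.
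\end{proof}

\begin{lemma}\label{lem:ray}
Let $F$ be a narrow autoencoder and $x\in\R^n$. Suppose that (\ref{rank}) holds, or that some pre-activation at $x$ lies outside $I_\act$. Then $F(x)\in F(\partial\Omega)$ for every bounded open set $\Omega$ containing $x$.
\end{lemma}
\begin{proof}
We can write $F=H\circ G$, where $G$ is a narrow autoencoder and $H$ is constant on a closed half-line $V$ starting at $G(x)$. If $W_j$ is singular, take $G=F_{j-1}$ and a direction in the kernel of $W_j$. If the $i$th pre-activation in layer $j$ lies outside $I_\act$, take $G=\A_j\circ F_{j-1}$ and one of the directions $\pm e_i$. Since $V$ is unbounded, it meets $G(\partial\Omega)$ by Lemma \ref{lem:confine}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unbounded}]
Let $U$ be a component of $B=B(x^*)$. Then $U$ is open and $\partial U\cap B=\emptyset$.

(a) Suppose that $U$ is bounded. Fix $x\in U$ and a closed ball $V\subset B$ centered at $x^*$. Let $K\ni x$ be a compact set on which $F^k\to x^*$ uniformly. For large $k$ we have $F^k(K)\subset V^\circ$, and $F^k(\partial U)\cap V=\emptyset$ holds for all $k$. By Lemma \ref{lem:diffeo} there is a diffeomorphism $h$ with the same two properties. The cell $D=h^{-1}(V)$ contains $x$ and misses $\partial U$. Thus $K\subset D^\circ\subset U$.

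Taking $K=\{x,y\}$ with arbitrary $y\in B$ gives $B=U$. If $x^*$ is stable, $K$ can be any compact subset of $B$ containing $x$, and the Brown--Stallings theorem applies.

(b) Suppose first that Lemma \ref{lem:ray} applies to some iterate $G=F^k$ at some $x\in U$. The set $Z=G^{-1}(\{G(x)\})\subset B$ then meets the boundary of every bounded open neighborhood of $x$. Hence $U$ is unbounded. If $\act$ is uniformly continuous, so is $G$, and there is $\delta>0$ with $G(U_{2\delta}(Z))\subset B$. Consequently $U_{2\delta}(Z)\subset B$. Let $\Omega$ be the component of $x$ in $U_\delta(Z)$. Its boundary misses $Z$, so $\Omega$ is unbounded. The connected set $U_\delta(\Omega)\subset B$ lies in $U$.

In the remaining case $\act$ is clipped, and all pre-activations of $F$ along all orbits starting in $U$ lie in $I_\act$. Let $A$ be the affine map obtained from $F$ by replacing $\act$ with an affine extension of $\act|_{I_\act}$. Then $F^k=A^k$ on $U$ for every $k$, and by continuity also on $\overline U$. We have $A^k\to x^*$ on the open set $U$. Every point of $\R^n$ is an affine combination of points of $U$, so $A^k\to x^*$ everywhere. It follows that $\overline U\subset B$. Therefore $\partial U=\emptyset$ and $U=\R^n$.
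\end{proof}

For Theorem \ref{thm:class} we must produce attractive points from a function that is merely continuous and increasing. The next lemma does this.

\begin{lemma}\label{lem:shift}
Let $g:\R\to\R$ be continuous and increasing, and let $b<c$. For almost every $y$ with $g(c)-c<y<g(b)-b$ there is $t\in(b,c)$ such that $g(t)-y=t$ and $g$ is differentiable at $t$ with $0\leq g'(t)<1$.
\end{lemma}
\begin{proof}
Put $\omega=g-\id$ and $\mu(t)=\min_{[b,t]}\omega$ for $t\in[b,c]$. The function $\mu$ is decreasing, and it is $1$-Lipschitz because $g$ is increasing. Let $Z\subset(b,c)$ consist of the points where $g$ or $\mu$ is not differentiable, together with those where $\mu'=0$. Since $g$ and $\mu$ are differentiable almost everywhere, the measure of $\mu(Z)$ is at most $\int_Z|\mu'|=0$.

Let $y\notin\mu(Z)$ be in the given range. There is $t\in(b,c)$ with $\mu(t)=y$, and then $\mu'(t)<0$. We must have $\omega(t)=\mu(t)$, as otherwise $\mu$ would be constant near $t$. Thus $\omega-\mu\geq0$ has a minimum at $t$, which gives $g'(t)-1=\mu'(t)<0$.
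\end{proof}

Write $g[a,b]=(g(b)-g(a))/(b-a)$. We say that $g$ has a \textbf{dip} if there are $a<b<c<d$ with $g[b,c]<\min\{g[a,b],g[c,d]\}$.

\begin{lemma}\label{lem:dip}
Let $g:\R\to\R$ be continuous and increasing, and suppose that it has a dip. Then there are $s>0$ and $y\in\R$ such that the map $x\mapsto s^{-1}g(x)-y\one$ of $\R^n$ has a stable attractive point with a bounded basin.
\end{lemma}
\begin{proof}
For $s=g[b,c]\geq0$, the function $g(t)-st$ takes equal values at $b$ and $c$, a smaller value at $a$, and a larger value at $d$. For slightly larger $s$, the function $\omega=s^{-1}g-\id$ therefore satisfies
\[
\omega(a)<\omega(c)<\omega(b)<\omega(d).
\]
Lemma \ref{lem:shift} gives $y\in(\omega(c),\omega(b))$ such that $f=s^{-1}g-y$ has a fixed point $t\in(b,c)$ with $0\leq f'(t)<1$. So $t\one$ is stable and attractive. Since $f$ is increasing with $f(a)<a$ and $f(d)>d$, both $(-\infty,a]$ and $[d,\infty)$ are invariant. The basin of $t\one$ thus lies in $(a,d)^n$.
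\end{proof}

\begin{lemma}\label{lem:nodip}
If $\act$ has no dip, then it is strictly increasing on $I_\act$, and it is clipped or bent.
\end{lemma}
\begin{proof}
If $\act$ were constant on $[b,c]\subset I_\act$ with $b<c$, any $a,d$ with $\act(a)<\act(b)<\act(d)$ would give a dip. This proves the first assertion.

Let $s_1,s_2,\dots$ be the successive slopes of the piecewise linear interpolant of $\act$ on the grid $N^{-1}\mathbb Z\cap[-N,N]$. We claim that $s_j\geq\min\{s_i,s_k\}$ for $i<j<k$. Otherwise, take the maximal run of consecutive grid intervals that includes the $j$th and has all slopes below $\min\{s_i,s_k\}$. Its union and the two adjacent grid intervals form a dip, which proves the claim.

The slopes therefore increase up to a maximal one and decrease afterwards. So the interpolant is convex to the left of some point $p_N$ and concave to the right of it. Along a subsequence, $p_N\to p\in[-\infty,\infty]$. Hence $\act$ is convex on $(-\infty,p)$ and concave on $(p,\infty)$.

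If $\act$ is not affine on one of $I_\act\cap(-\infty,p)$ and $I_\act\cap(p,\infty)$, it is bent. Otherwise it has at most two affine pieces on $I_\act$ and is thus convex or concave there. It is then clipped or bent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
(a) If $\act$ is clipped, $(\mathrm U)$ holds by Theorem \ref{thm:unbounded}. If it is not, then by Lemma \ref{lem:nodip} it has a dip or is bent. A stable attractive point with a bounded basin is provided by Lemma \ref{lem:dip} in the first case, and by Theorem \ref{thm:realize}(a) below, with $m=1$, in the second.

(b) For $t\in(a,d)$ let $\ell_{a,d}(t)=\log\frac{t-a}{d-t}$, so that
\[
\log\crr(a,b,c,d)=\ell_{a,d}(c)-\ell_{a,d}(b).
\]
Assume that $\act$ satisfies the stated condition and that $(\mathrm U)$ fails. By Theorem \ref{thm:unbounded}, some $F$ has a bounded basin $B(x^*)=(a,d)$. We have $F((a,d))\subset(a,d)$ and $F(\{a,d\})\subset\{a,d\}$. By Lemma \ref{lem:ray}, all weights are non-zero and all pre-activations at points of $(a,d)$ lie in $I_\act$. Hence $F$ is strictly monotonic on $(a,d)$ and does not decrease cross-ratios there. By continuity the same is true on $[a,d]$, and $F$ permutes the endpoints. Consequently
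\[
|\ell_{a,d}(F(x))-\ell_{a,d}(x^*)|\geq|\ell_{a,d}(x)-\ell_{a,d}(x^*)|\qquad(a<x<d).
\]
This is incompatible with $F^k(x)\to x^*$ for $x\neq x^*$.

Now assume that $\act$ violates the condition. If it has a dip, Lemma \ref{lem:dip} applies. Otherwise it is strictly increasing on $I_\act$, so (\ref{cross}) fails for some $a<b<c<d$. Then $\act$ is not clipped, and by Lemma \ref{lem:nodip} it is bent. For $\beta\in\R$, the map
\[
\mu=\ell_{a,d}^{-1}\circ(\ell_{\act(a),\act(d)}+\beta)
\]
extends to an increasing M\"obius map of $[\act(a),\act(d)]$ onto $[a,d]$. Since (\ref{cross}) fails, we can choose $\beta$ with $b<\mu(\act(b))<\mu(\act(c))<c$. The difference quotient of $\mu\circ\act$ is then less than $1$ on $[b,c]$, and greater than $1$ on $[a,b]$ and $[c,d]$. By Proposition \ref{prop:approx}(a), $\mu$ is a uniform limit on $[\act(a),\act(d)]$ of networks $w$ of width one. Each such network is monotonic on $\R$. For a close approximation, $g=w\circ\act$ is therefore increasing and has a dip. Lemma \ref{lem:dip} finishes the proof.
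\end{proof}

\begin{example}
ReLU admits no bounded basin in any dimension. The function tanh has Schwarzian derivative $-2$ and therefore satisfies (\ref{cross}), cf.\ \cite{MS}. So it admits bounded basins exactly when $n\geq2$. For leaky ReLU with slope $\lambda\in(0,1)$ on the negative axis, the points $-2,-1,1,2$ have cross-ratio $9$, and their images have the larger cross-ratio $5+2\lambda+2/\lambda$. On the other hand, $\crr(-1,1,2,3)=3$, while the images have cross-ratio $2(2+\lambda)/(1+\lambda)>3$. Kinks alone thus need not violate (\ref{cross}) at a given quadruple. However, $\crr(-3,-2,-1,1)=3$, and these points are mapped to points with cross-ratio $2(1+2\lambda)/(1+\lambda)<3$. Hence leaky ReLU admits bounded basins in every dimension.
\end{example}

\subsection{Mutual position of basins of attraction}

Let $K_1,\dots,K_m,C\subset\R^n$ be pairwise disjoint compact sets, and let $x_i^*\in K_i$ be given. We say that $F$ \textbf{retrieves} this configuration if each $x_i^*$ is a stable attractive point with $K_i\subset B(x_i^*)$ and $C\cap B(x_i^*)=\emptyset$. One may think of $K_i$ as the admissible corruptions of the pattern $x_i^*$. The set $C$, which may be empty, contains inputs that must not be mistaken for any of the patterns.

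\begin{theorem}\label{thm:split}
Let $n\geq2$, and suppose that a narrow autoencoder $F$ retrieves the configuration.
\begin{enumerate}
\item[(a)] There are pairwise disjoint cells $D_i\subset\R^n\setminus C$ with $K_i\subset D_i^\circ$.
\item[(b)] If $\act$ is clipped or (\ref{rank}) holds, then $K_1,\dots,K_m,C$ are split.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:realize}
Let $n\geq2$ and let $\act$ be bent. Let $D_1,\dots,D_m$ be pairwise disjoint cells, $K_i\subset D_i^\circ$ compact sets, and $x_i^*\in D_i^\circ$.
\begin{enumerate}
\item[(a)] There is a narrow autoencoder with invertible weight matrices for which each $x_i^*$ is a stable attractive point and $K_i\subset B(x_i^*)\subset D_i$.
\item[(b)] There is a narrow autoencoder with a weight matrix of rank one for which each $x_i^*$ is a stable attractive point and $K_i\subset B(x_i^*)$.
\end{enumerate}
\end{theorem}

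For bent $\act$ these theorems give a complete characterization. A configuration is retrieved by some narrow autoencoder if and only if cells as in Theorem \ref{thm:split}(a) exist. It is retrieved by one that satisfies (\ref{rank}) if and only if $K_1,\dots,K_m,C$ are split. For the latter claim, apply Theorem \ref{thm:realize}(b) with an additional attractive point in the cell around $C$.

Theorem \ref{thm:split} is a dynamical counterpart of the linking obstruction for classifiers \cite{Olah,RL}, and relocation of compact sets is used for classification in \cite{YZZ}. Theorem \ref{thm:realize} requires more than separation: the fixed points are prescribed exactly, orbits must converge, and the basins must be controlled on all of $\R^n$.

\begin{proof}[Proof of Theorem \ref{thm:split}]
(a) Choose closed balls $V_i\subset B(x_i^*)$ centered at $x_i^*$. They are pairwise disjoint. For large $k$ we have $F^k(K_i)\subset V_i^\circ$ and $F^k(C)\cap V_i=\emptyset$ for all $i$. By Lemma \ref{lem:diffeo}, some diffeomorphism $h$ has the same properties. Put $D_i=h^{-1}(V_i)$.

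(b) Let $\Omega$ be the unbounded component of $\R^n\setminus C$. The component of $B(x_i^*)$ that contains $x_i^*$ misses $C$, and it is unbounded by Theorem \ref{thm:unbounded}. Hence $x_i^*\in\Omega$, and so $D_i\subset\Omega$. Take pairwise disjoint closed balls $D_0',\dots,D_m'$ with $C\subset(D_0')^\circ$. Then $D_i'\subset\Omega$ for $i\geq1$. The disc theorem gives a diffeomorphism $f$ that fixes $C$ pointwise and maps $D_i$ onto $D_i'$ for $i\geq1$. The cells $f^{-1}(D_0'),D_1,\dots,D_m$ are as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:realize}]
We enlarge $K_i$ so that it contains a ball $U_\varepsilon(x_i^*)$. Let $T,V_i,p_i,\rho,\theta$ be given by Proposition \ref{prop:model}. Thus $T$ contracts $U_\rho(p_i)$ towards $p_i$ with factor $\theta<1$, and orbits of $T$ that reach $U_\rho(p_i)$ start in the closed ball $V_i$.

By the disc theorem, some diffeomorphism maps the $D_i$ onto disjoint closed balls that contain the $V_i$ in their interiors. We follow it by a diffeomorphism supported inside these balls, which moves the image of $x_i^*$ to $p_i$ and shrinks the image of $K_i$ towards $p_i$. The result is a diffeomorphism $h_1$ with
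\begin{equation}\label{enc}
h_1(x_i^*)=p_i,\qquad h_1(K_i)\subset U_\rho(p_i),\qquad h_1(\partial D_i)\cap V_i=\emptyset .
\end{equation}
Likewise, mapping $\overline{U_{\rho/2}(p_i)}$ onto $D_i$ gives a diffeomorphism $h_2$ with
\begin{equation}\label{dec}
h_2(p_i)=x_i^*,\qquad h_2(\partial U_\rho(p_i))\cap D_i=\emptyset .
\end{equation}
By Proposition \ref{prop:approx}(b), there are narrow autoencoders $E$ and $G$ with invertible weights that satisfy (\ref{enc}) and (\ref{dec}) in place of $h_1$ and $h_2$. They have a common Lipschitz constant $\Lambda$ on a ball containing all $D_i$ and $V_i$. Lemma \ref{lem:confine} turns the boundary conditions into the global inclusions
\begin{equation}\label{global}
E^{-1}(V_i)\subset D_i,\qquad G^{-1}(D_i)\subset U_\rho(p_i).
\end{equation}

(a) Put $F=G\circ T^k\circ E$. For $x\in K_i$ we have
\begin{equation}\label{contract}
\Vert F(x)-x_i^*\Vert\leq\Lambda^2\theta^k\Vert x-x_i^*\Vert .
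\end{equation}
For large $k$, the factor is less than $1$ and $F(K_i)\subset U_\varepsilon(x_i^*)\subset K_i$. So $x_i^*$ is stable and attractive, and $K_i\subset B(x_i^*)$. By (\ref{global}),
\[
F^{-1}(D_i)\subset E^{-1}\big((T^{k})^{-1}(U_\rho(p_i))\big)\subset E^{-1}(V_i)\subset D_i .
\]
An orbit that converges to $x_i^*$ enters $D_i$ and must therefore start in $D_i$.

(b) Let $P$ be the orthogonal projection onto $\R\one$. The $V_i$ are centered on this line, so the points $Pp_i\in V_i$ are distinct. Some diffeomorphism maps them to the $x_i^*$. Proposition \ref{prop:approx}(b) thus gives a narrow autoencoder $H$ with invertible weights and $H(Pp_i)=x_i^*$ that is Lipschitz on each $V_i$. Then $F=H\circ P\circ T^k\circ E$ has a weight matrix of rank one. It satisfies (\ref{contract}), possibly with a larger $\Lambda$ that is independent of $k$, and we conclude as before.
\end{proof}

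The following example shows that attraction without stability does not suffice in Theorem \ref{thm:split}.

\begin{example}\label{ex:stab}
Let $\act(t)=\max\{-1,\min\{1,t\}\}$, $Q=[-1,1]^2$ and $F=\act\circ A$, where
\[
A(s,t)=(2s-2t+1,\ 2s+2t).
\]
The point $x^*=(1,1)$ is fixed. We follow the four edges of $Q$, with $t\in[-1,1]$.
\begin{itemize}
\item Since $F(1,t)=(1,\act(2t+2))$, the right edge is mapped to $x^*$ in two steps.
\item Since $F(t,-1)=(1,\act(2t-2))$, the bottom edge is mapped into the right edge.
\item The point $F(-1,t)$ lies on the bottom edge if $t\leq1/2$. Otherwise it equals $(-1,2t-2)$, and the next iterate lies on the bottom edge.
\item The point $F(t,1)$ lies on the left edge if $t\leq0$. Otherwise it equals $(2t-1,1)$, so the distance from $x^*$ doubles. Hence every point of the top edge other than $x^*$ reaches the left edge.
\end{itemize}
Thus all points of $\partial Q$ reach $x^*$. If $F^k(x)\notin\partial Q$ for all $k\geq1$, then $A^k(x)=F^k(x)\in Q$ for all $k\geq1$. As $A$ multiplies distances by $2\sqrt2$, this happens only for its fixed point $q=(-1/5,2/5)$. Therefore $x^*$ is attractive and $B(x^*)=\R^2\setminus\{q\}$. No cell contains $\partial Q$ and misses $q$.
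\end{example}

\subsection{Discussion}

We relate the results to the questions studied in \cite{RBU,BD}.
\begin{enumerate}
\item The open nearest neighbor regions of finitely many patterns are disjoint and convex. Any compact subset of such a region lies in the interior of a cell within the region. For bent $\act$ and $n\geq2$, Theorem \ref{thm:realize}(a) therefore yields basins that lie inside the nearest neighbor regions and contain arbitrary compact subsets of them. If one region is bounded, Theorem \ref{thm:unbounded} rules this out for ReLU, whatever the weights.
\item The Borromean rings in $\R^3$ are not split, although their pairwise linking numbers vanish. By Theorem \ref{thm:split}, they cannot lie in the basins of three different stable attractive points of a narrow autoencoder.
\item According to \cite[Theorem 2]{BD}, the complement of a basin has no bounded component. In the full rank case, the proof given there uses uniform convergence on compact subsets of the basin, which holds for stable points. Example \ref{ex:stab} shows that the statement can fail for a point that is only attractive.
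\item Theorem \ref{thm:realize} is an existence result. It gives no bound on the depth and makes no claim about the outcome of training. We also do not assert a converse of Theorem \ref{thm:split} for activation functions that are not bent.
\end{enumerate}

\section{Approximation by narrow autoencoders}\label{sec:approx}

In this section $\act$ is bent. We prove the two propositions used above.

\begin{proposition}\label{prop:approx}
Let $K\subset\R^n$ be a closed ball.
\begin{enumerate}
\item[(a)] If $n=1$, every M\"obius map without a pole in $K$ is a uniform limit on $K$ of narrow autoencoders.
\item[(b)] Let $n\geq2$, let $h$ be a diffeomorphism, $S\subset K$ a finite set and $\varepsilon>0$. There is a narrow autoencoder $G$ with invertible weight matrices that is Lipschitz on $K$ and satisfies $\Vert G-h\Vert<\varepsilon$ on $K$ and $G=h$ on $S$.
\end{enumerate}
\end{proposition}

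\begin{proposition}\label{prop:model}
Let $n\geq2$ and $m\geq1$. There are a narrow autoencoder $T$ with invertible weight matrices, pairwise disjoint closed balls $V_1,\dots,V_m$ centered on $\R\one$, points $p_i$, and numbers $\rho>0$, $\theta\in(0,1)$ such that
\[
\Vert T(x)-p_i\Vert\leq\theta\Vert x-p_i\Vert\ \text{ on }U_\rho(p_i),\qquad (T^k)^{-1}(U_\rho(p_i))\subset V_i\ \text{ for all }k\geq0 .
\]
\end{proposition}

For leaky ReLU, uniform approximation of flow maps and diffeomorphisms in width $n$ is known \cite{DLJC,Hwa}. Generating all vector fields from affine ones and a single non-linear one is a method from control theory, see \cite{CLT,DC,CT}. The rescaling (\ref{zoom}) below is used in \cite{KL} to emulate the identity. We give full proofs because we need every bent function, including those whose second derivative is a singular measure, and because we need some control of derivatives.

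Replacing $\act(t)$ by $-\act(-t)$ changes neither the set of network functions nor the ranks of the weights. We may therefore assume that $\act$ is convex, strictly increasing and not affine on an open interval $J$. Its one-sided derivatives are positive on $J$. Put $r=1$ if $\act$ is differentiable on $J$, in which case it is $C^1$ there. Put $r=0$ otherwise.

Call a narrow autoencoder \emph{regular} on a closed ball $K$ if its weight matrices are invertible and its pre-activations at all points of $K$ lie in $J$. It is then Lipschitz and $C^r$ on $K$. Let $d_K(f)$ be the distance in $C^r(K)$ from $f$ to the set of these networks. A smooth map $f:\R^n\to\R^n$ is \emph{approximable} if $d_K(f)=0$ for all $K$. Invertible affine maps are approximable, and so are compositions of approximable maps. For $\tau\in J$ and small $\varepsilon>0$ we use the networks of width one
\begin{equation}\label{zoom}
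u_{\tau,\varepsilon}(t)=\frac{\act(\tau+\varepsilon t)-\act(\tau)}{\varepsilon\,\act'_-(\tau)},
\end{equation}
where $\act'_-$ is the left derivative. If $\act$ is differentiable at $\tau$, they converge to the identity in $C^r$ on compact intervals as $\varepsilon\to0$.

\begin{lemma}\label{lem:oned}
Let $n=1$ and let $K$ be a compact interval.
\begin{enumerate}
\item[(a)] If $r=0$, there is $\lambda>1$, independent of $K$, such that $d_K(g)=0$ for every $C^1$ function $g$ with $\lambda^{-1}\leq g'\leq\lambda$ on $K$.
\item[(b)] For both values of $r$, we have $d_K(t+\delta t^2)=O(\delta^2)$ as $\delta\downarrow0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose $\tau\in J$ with $\lambda^2:=\act'_+(\tau)/\act'_-(\tau)>1$. Then $u_{\tau,\varepsilon}$ converges locally uniformly to $\sigma(t)=\max\{t,\lambda^2t\}$, and $\sigma^{-1}(t)=-\lambda^{-2}\sigma(-t)$. Compositions of $\sigma^{\pm1}$ with affine maps yield every continuous piecewise linear function whose finitely many slopes alternate between $\lambda^{-1}$ and $\lambda$. With at most two pieces per grid interval, such functions interpolate $g$ on any finite grid in $K$. Refining the grid proves the claim.

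(b) For $r=0$ this follows from (a). Let $r=1$, and let $K\subset[-R,R]$ with a positive integer $R$. The function $\psi=\log\act'$ is continuous, increasing and not constant on $J$. For small $\delta$, choose an integer $M\geq1/\delta$ and points $a<b$ in $J$ with $\psi(b)-\psi(a)=2\delta/M$. For large $N$ put
\[
\Delta=(b-a)/N,\qquad u_i=u_{a+i\Delta,\,M\Delta}\quad(0\leq i<N).
\]
These networks are regular on $[-2R,2R]$. On that interval, the functions
\[
\sigma_i(t):=\log u_i'(t)=\psi(a+i\Delta+M\Delta t)-\psi(a+i\Delta)
\]
are increasing and vanish at $0$. Let $\Sigma=\sum_i\sigma_i$. For integers $-2RM\leq j<2RM$, telescoping gives
\[
\Sigma\Big(\frac{j+1}M\Big)-\Sigma\Big(\frac jM\Big)=\psi(b+j\Delta)-\psi(a+j\Delta)\longrightarrow\frac{2\delta}M\qquad(N\to\infty).
\]
Since $\Sigma$ is increasing and $2\delta/M\leq2\delta^2$, we can fix $N$ such that
\begin{equation}\label{sigma}
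|\Sigma(t)-2\delta t|\leq3\delta^2\qquad(|t|\leq2R).
\end{equation}
In particular, $\sum_i\max_{[-2R,2R]}|\sigma_i|\leq\Sigma(2R)-\Sigma(-2R)\leq9R\delta$ for small $\delta$.

Let $w=u_{N-1}\circ\dots\circ u_0$. For $|t|\leq R$ put $t_0=t$ and $t_{i+1}=u_i(t_i)$. As $u_i(0)=0$, the mean value theorem gives $t_{i+1}=t_i\exp\sigma_i(\xi_i)$ with $|\xi_i|\leq|t_i|$, as long as $|t_i|\leq2R$. For small $\delta$, induction yields
\[
|t_i-t|\leq\kappa:=R(e^{9R\delta}-1)\leq R\qquad\text{for all }i.
\]
So $w$ is regular on $K$. By monotonicity of the $\sigma_i$,
\[
\Sigma(t-\kappa)\leq\log w'(t)=\sum_i\sigma_i(t_i)\leq\Sigma(t+\kappa).
\]
Together with (\ref{sigma}) and $\kappa=O(\delta)$, this gives $w'(t)=1+2\delta t+O(\delta^2)$ on $[-R,R]$, with a constant that depends only on $R$. Since $w(0)=0$, the assertion follows.
\end{proof}

Let $\mathcal V$ be the set of smooth vector fields $X$ on $\R^n$ such that, for every closed ball $K$, $d_K(\id+\delta X)=o(\delta)$ as $\delta\downarrow0$.

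\begin{lemma}\label{lem:cone}
Let $n\geq1$.
\begin{enumerate}
\item[(a)] $\mathcal V$ is a convex cone and contains all affine fields. A smooth field that is a local $C^r$ limit of elements of $\mathcal V$ belongs to $\mathcal V$.
\item[(b)] Let $X\in\mathcal V$, and let $h$ be a diffeomorphism such that $h$ and $h^{-1}$ are approximable. Then $h^*X:=(h')^{-1}(X\circ h)$ belongs to $\mathcal V$.
\item[(c)] If $X\in\mathcal V$ and its flow $\Phi$ exists on $K$ up to time $s>0$, then $d_K(\Phi_s)=0$.
\item[(d)] Both fields $\pm x_{(1)}^2e_1$ belong to $\mathcal V$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $X\in\mathcal V$ and any closed ball $K'$, there are networks $G_\delta$ that are regular on $K'$ and satisfy $G_\delta=\id+\delta X+o(\delta)$ in $C^r(K')$. In each part we take $K'$ sufficiently large.

(a) Composing such networks for $X$ and $Y$ gives $\id+\delta(X+Y)+o(\delta)$ in $C^r(K)$. Positive multiples are obtained by rescaling $\delta$. For affine $X$ and small $\delta$, the map $\id+\delta X$ is itself a regular network. Closedness follows from $d_K(\id+\delta X)\leq d_K(\id+\delta Y)+\delta\Vert X-Y\Vert_{C^r(K)}$.

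(b) Taylor's formula gives $h^{-1}\circ G_\delta\circ h=\id+\delta\,h^*X+o(\delta)$ in $C^r(K)$. For each fixed $\delta$, replace $h$ and $h^{-1}$ by regular networks that are so close that the additional error is below $\delta^2$.

(c) Let $K'$ contain in its interior all trajectories up to time $s$ that start in $K$. The maps $G_\delta$ form a consistent one-step scheme for $\dot x=X(x)$. With $\delta=s/N$, the discrete Gronwall inequality gives
\[
\max_{j\leq N}\ \sup_K\Vert G_\delta^j-\Phi_{j\delta}\Vert\to0\qquad(N\to\infty).
\]
In particular, $G_\delta^N$ is regular on $K$ for large $N$. If $r=1$, the maps $(x,v)\mapsto(G_\delta(x),G_\delta'(x)v)$ form a consistent scheme for $\dot x=X(x)$, $\dot v=X'(x)v$. The same argument then gives convergence of the derivatives.

(d) Apply a network from Lemma \ref{lem:oned}(b) to the first coordinate. Apply to the other coordinates a composition of maps (\ref{zoom}) that has the same depth and is within $\delta^2$ of the identity. This shows that $x_{(1)}^2e_1\in\mathcal V$. Part (b) with $h=-\id$ gives the other sign.
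\end{proof}

\begin{lemma}\label{lem:all}
If $n\geq2$, every diffeomorphism is approximable.
\end{lemma}
\begin{proof}
Let $\mathcal L$ be the vector space of polynomial fields $X$ with $\pm X\in\mathcal V$. Suppose that $x_{(1)}^de_1\in\mathcal L$. Lemma \ref{lem:cone}(b), applied to linear maps, shows that $\ell(x)^dv\in\mathcal L$ for all linear forms $\ell$ and vectors $v$ with $\ell(v)=1$. For fixed $\ell\neq0$ these vectors span $\R^n$, and the powers $\ell^d$ span the homogeneous polynomials of degree $d$. So $\mathcal L$ contains all homogeneous fields of degree $d$. By Lemma \ref{lem:cone}(d), this applies to $d=2$.

The shears $h_c(x)=x+c\,x_{(1)}^2e_2$, $c\in\R$, are time-one maps of quadratic fields. They are therefore approximable, and $h_c^{-1}=h_{-c}$. For $X\in\mathcal L$ we obtain
\[
\lim_{c\to0}\frac{h_c^*X-X}{c}=x_{(1)}^2\,\partial_2X-2x_{(1)}X_{(1)}e_2\in\mathcal L .
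\]
For $d\geq2$ and $X=x_{(1)}^{d-1}x_{(2)}e_1+x_{(1)}^{d-2}x_{(2)}^2e_2$, this field equals $x_{(1)}^{d+1}e_1$. By induction, $\mathcal L$ contains all polynomial fields. These are locally $C^1$-dense, so $\mathcal V$ contains all smooth fields.

Let $h$ be a diffeomorphism. After composing it with an affine map, we may assume $h(0)=0$ and $h'(0)=I_n$. Then $f_s(x)=h(sx)/s$, with $f_0=\id$, is a smooth isotopy from $\id$ to $h$. It is generated by the fields $X_s=(\partial_sf_s)\circ f_s^{-1}$. Given $K$, choose a smooth compactly supported function $\chi$ that equals $1$ near $\bigcup_{0\le s\le1}f_s(K)$. The composition of the time-$1/N$ maps of $\chi X_{j/N}$, $j=0,\dots,N-1$, is approximable by Lemma \ref{lem:cone}(c). It converges to $h$ in $C^1(K)$ as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
(a) After a translation, $0\in K$. Up to an affine map, the given function is then $t/(1-ct)$ with $1-ct>0$ on $K$. This is the time-one map of the field $ct^2$, and Lemma \ref{lem:cone} applies.

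(b) Let $S=\{x_1,\dots,x_m\}$ and $y_i=h(x_i)$. Choose diffeomorphisms $s_j$ that equal $y\mapsto(y+y_j)/2$ near $y_j$ and equal the identity near the other $y_i$. For $v\in\R^n$ put
\[
f_{j,v}(y)=s_j^{-1}(s_j(y)+v)-v .
\]
Then $f_{j,0}=\id$. For small $v$, the map $f_{j,v}$ is the translation by $v$ near $y_j$ and the identity near the other $y_i$. For $a=(a_1,\dots,a_m)\in(\R^n)^m$ let $\Psi_a=f_{m,a_m}\circ\dots\circ f_{1,a_1}\circ h$. There is $\eta\in(0,\varepsilon/2)$ such that $\max_i\Vert a_i\Vert\leq\eta$ implies
\[
\Psi_a(x_i)=y_i+a_i\ \text{ for all }i,\qquad\Vert\Psi_a-h\Vert<\varepsilon/2\ \text{ on }K.
\]
By Lemma \ref{lem:all}, we can replace the finitely many maps $h,s_j,s_j^{-1}$ by regular networks that approximate them on sufficiently large balls. The parameter $a$ enters only through biases. We thus obtain networks $G_a$ that are regular on $K$, depend continuously on $a$, and satisfy $\Vert G_a-\Psi_a\Vert\leq\eta$ on $K$ for all these $a$.

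The continuous map $a\mapsto(\Psi_a(x_i)-G_a(x_i))_{i}$ sends the compact convex set $\{a:\max_i\Vert a_i\Vert\leq\eta\}$ into itself. By Brouwer's theorem it has a fixed point $a$. For this $a$ we have $G_a(x_i)=y_i$ for all $i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:model}]
Let $g(t)=t-\eta\sin t$ with $0<\eta<1$. If $r=0$, take $\eta$ so small that Lemma \ref{lem:oned}(a) applies to $g$. Put $c_i=4\pi i$ and $Q_i=(c_i-3\pi/2,\,c_i+3\pi/2)^n$. Let $V_i\supset Q_i$ be the closed ball with center $c_i\one$ and radius $3\pi\sqrt n/2$. These balls are pairwise disjoint. Since $g(c_i\pm3\pi/2)=c_i\pm(3\pi/2+\eta)$, every map $T$ that is uniformly close enough to $g$ on the $V_i$ satisfies
\begin{equation}\label{out}
T(\partial Q_i)\cap\overline{Q_i}=\emptyset .
\end{equation}

Suppose that $r=1$. On $\overline{U_1(c_i\one)}$, the coordinate-wise map $g$ fixes the center, and its derivative has norm at most $1-\eta\cos1$. By Lemma \ref{lem:all} we can choose a regular network $T$ that is $C^1$-close to $g$ on a ball containing all $V_i$. Then $T$ is a contraction of $\overline{U_1(c_i\one)}$ into its interior. Let $p_i$ be its fixed point there.

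Suppose that $r=0$. Choose a regular network $w$ of width one that is uniformly close to $g$ on a large interval. It is monotonic on $\R$, and hence increasing. Apply Lemma \ref{lem:shift} to $w$ on each interval $[c_i-1,c_i+1]$. This gives an arbitrarily small $y$, common to all $i$, and points $t_i\in(c_i-1,c_i+1)$ with $w(t_i)-y=t_i$ and $0\leq w'(t_i)<1$. Put $T(x)=w(x)-y\one$ and $p_i=t_i\one$.

In both cases, the contraction estimate holds with some $\theta<1$ on small balls $U_\rho(p_i)\subset Q_i$. By (\ref{out}) and Lemma \ref{lem:confine}, we have $T^{-1}(\overline{Q_i})\subset Q_i$. Hence $(T^k)^{-1}(U_\rho(p_i))\subset Q_i\subset V_i$ for all $k\geq0$.
\end{proof}

\section{Conclusion}

We have determined all continuous increasing activation functions for which the unboundedness theorem of \cite{BD} holds without a rank condition. In dimension at least two they are the clipped functions, among them ReLU. Every other activation function admits a bounded basin. A bounded basin is always connected, and it is diffeomorphic to $\R^n$ if its attractive point is stable. For bent activation functions and $n\geq2$, the configurations that narrow autoencoders can retrieve are described exactly by the existence of disjoint cells, both with and without the rank condition.

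\begin{thebibliography}{99}

\bibitem{BD} H.-P. Beise and S. Dias Da Cruz, Topological properties of basins of attraction of width bounded autoencoders, arXiv:2011.04923.

\bibitem{BDS} H.-P. Beise, S. Dias Da Cruz and U. Schr\"oder, On decision regions of narrow deep neural networks, arXiv:1807.01194.

\bibitem{CT} Y. Cai and X.-C. Tai, Universal approximation by neural flows with separation structure, arXiv:2612.39034.

\bibitem{CW} B. Chu and B. Weinkove, The minimal width of neural networks and immersions of real projective space, arXiv:2610.20229.

\bibitem{CLT} C. Cuchiero, M. Larsson and J. Teichmann, Deep neural networks, generic universal interpolation, and controlled ODEs, \textit{SIAM J. Math. Data Sci.} 2 (2020).

\bibitem{DC} Y. Duan and Y. Cai, A minimal control family of dynamical systems for universal approximation, arXiv:2312.12903.

\bibitem{DLJC} Y. Duan, L. Li, G. Ji and Y. Cai, Vanilla feedforward neural networks as a discretization of dynamical systems, arXiv preprint, 2022.

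\bibitem{GL} J. E. Grigsby and K. Lindsey, On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks, arXiv:2008.09052.

\bibitem{HS} B. Hanin and M. Sellke, Approximating continuous functions by ReLU nets of minimal width, arXiv:1710.11278.

\bibitem{Hir} M. W. Hirsch, \textit{Differential Topology}, Springer, 1976.

\bibitem{Hop} J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, \textit{Proc. Natl. Acad. Sci. USA} 79 (1982).

\bibitem{Hwa} G. Hwang, Minimum width for deep, narrow MLP: a diffeomorphism approach, arXiv:2308.15873.

\bibitem{Joh} J. Johnson, Deep, skinny neural networks are not universal approximators, arXiv:1810.00393.

\bibitem{KL} P. Kidger and T. Lyons, Universal approximation with deep narrow networks, arXiv:1905.08539.

\bibitem{MS} W. de Melo and S. van Strien, \textit{One-Dimensional Dynamics}, Springer, 1993.

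\bibitem{Mil} J. Milnor, Differential topology, in \textit{Lectures on Modern Mathematics}, Vol. II, Wiley, 1964.

\bibitem{Olah} C. Olah, Neural networks, manifolds, and topology, blog post, 2014.

\bibitem{Pal} R. S. Palais, Extending diffeomorphisms, \textit{Proc. Amer. Math. Soc.} 11 (1960).

\bibitem{RBU} A. Radhakrishnan, M. Belkin and C. Uhler, Overparameterized neural networks implement associative memory, \textit{Proc. Natl. Acad. Sci. USA} 117 (2020).

\bibitem{RL} J. Ren and L.-H. Lim, Low-dimensional topology of deep neural networks, arXiv:2606.31856.

\bibitem{Sin} D. Singer, Stable orbits and bifurcation of maps of the interval, \textit{SIAM J. Appl. Math.} 35 (1978).

\bibitem{Wil} F. W. Wilson, The structure of the level surfaces of a Lyapunov function, \textit{J. Differential Equations} 3 (1967).

\bibitem{YZZ} X.-S. Yang, X. Zhou and Q. Zhou, Relocation of compact sets in $\R^n$ by diffeomorphisms and linear separability of datasets in $\R^n$, arXiv:2604.21393.

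\end{thebibliography}

\end{document}
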